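# A Short Convergence Proof for the Proximal Iteratively Reweighted Nuclear Norm Method with Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the convergence theorem of Ge, Zhang, Zhang and Cui for the proximal iteratively reweighted nuclear norm method with extrapolation and line search. As in their work, the loss has a Lipschitz gradient, the penalty is concave and increasing with a Lipschitz derivative, and the objective is coercive. We show that every infinite sequence generated by the method has finite length and converges to a critical point, provided that the objective or their potential function has the Kurdyka–Łojasiewicz (KL) property at one cluster point. The rate is R-linear if the KL exponent there is at most $1/2$. Both conclusions follow from one scalar inequality, obtained by comparing the objective gap with half of the reference gap. The only external tools are von Neumann's trace inequality and the descent lemma. The original theorem requires an eventually monotone line search, whereas the present proof also covers the averaged nonmonotone rule.

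**Keywords:** nonconvex and nonsmooth optimization; reweighted nuclear norm; nonmonotone line search; Kurdyka–Łojasiewicz property

**MSC:** 49M37; 65K05; 90C26

## 1. Introduction

### 1.1. Problem Description

Let $m\le n$, and let $\sigma_1(X)\ge\dots\ge\sigma_m(X)$ be the singular values of $X\in\mathbb R^{m\times n}$. We consider

$$
\min_X\ \Psi(X):=f(X)+G(X),\qquad G(X):=\sum_{i=1}^m g(\sigma_i(X)). \tag{1}
$$

Throughout, $\nabla f$ is $L$-Lipschitz continuous. The function $g:[0,\infty)\to\mathbb R$ is concave and differentiable, and $g'$ is positive and $L_g$-Lipschitz continuous. A typical instance is matrix completion with a nonconvex substitute for the rank.

Ge, Zhang, Zhang and Cui [1] introduced the method PIRNNE-LS for (1). Their main result ([1], Theorem 2) assumes that $\Psi$ is coercive, that the line search is eventually monotone, and that a potential function $E_\delta$ is a KL function. It states that the iterates have finite length and converge to a critical point. For a KL exponent in $(0,1/2]$, it also gives R-linear convergence of the iterates and of the potential values. Our aim is a simpler proof of this theorem.

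### 1.2. Related Work

Reweighted nuclear norm iterations were developed by Lu et al. [2] and further analyzed by Sun et al. [3]. Ge et al. [4] added extrapolation. The line search of [1] tests a potential function, as in Yang [5], against an averaged reference value of Zhang–Hager type [6].

The proof in [1] works with the triples $(X^{k+1},X^k,\mu_k)$. It bounds a subgradient of $E_\delta$, describes the cluster set of the triples, and applies the uniformized KL lemma of [7]. For the first two steps and the final summation it refers to arguments in [4]. This is the standard scheme for descent and inertial methods [7–9], in which a recursion between consecutive step lengths is derived and then summed.

The closest work to our argument is that of Qian, Tao, Pan and Qi [10], who proved whole-sequence convergence and rates for Zhang–Hager-type methods. They use square roots of the decrements of the reference values, and they split the indices by comparing the objective value with a *future* reference value. The look-ahead depends on the averaging weights, and the resulting inequalities are summed over overlapping windows. Kanzow and Lehmann [11] use the same splitting. More recently, Cui et al. [12] handled averaged reference values through a lifted auxiliary function, and Liu et al. [13] treated the max-type rule.

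We take the square roots of decrements and the idea of a case distinction from [10], but use a different threshold. Our other ingredients also have precedents.

- The argument that traps the iterates near one cluster point is that of [8].
- Case distinctions on the ratio of successive errors, and bounds combining the desingularizing function with a square root, occur in the rate analyses of [14,15].
- Transfers of the KL property from an objective to a potential appear in [16,17]. We need only the easy opposite direction.
- Subgradients of functions such as $G$ are usually obtained from the formula of Lewis and Sendov [18]. We instead add a quadratic and use the trace-inequality argument known from the convex case [19].

### 1.3. Our Contribution

The proof is simpler in three respects.

- **One inequality gives both conclusions.** We ask whether the objective gap exceeds half of the reference gap. Either answer leads to inequality (14), which telescopes directly and also gives the rate. No recursion between step lengths, look-ahead or window sum is needed.
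- **The KL inequality is used for $\Psi$ at a single point.** The cluster set of triples and the uniformized KL lemma are not needed. The hypothesis of [1] implies ours by restriction to the diagonal.
- **The subgradient is explicit.** It is read off from the thresholding step and verified directly, without a subdifferential formula for singular value functions.

The argument never uses monotonicity of the line search. Thus, for coercive $\Psi$ and under the KL hypothesis, it extends ([1], Theorem 2) to all averaging weights allowed by the method. No lemma of [1] or [4] is invoked.

Section 2 fixes the definitions and Section 3 recalls the method. Section 4 contains the proofs, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Basic Concepts in Variational and Matrix Analysis

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean (Frobenius) inner product and norm. In the definitions below, $J$ is a continuous function on an open subset of a Euclidean space.

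**Definition 1** (Subdifferentials). The Fréchet subdifferential $\hat\partial J(x)$ consists of all $v$ such that
$$J(y)\ge J(x)+\langle v,y-x\rangle-o(\|y-x\|)\quad\text{as } y\to x.$$
The limiting subdifferential $\partial J(x)$ consists of all limits of sequences $v^j\in\hat\partial J(x^j)$ with $x^j\to x$. We write $x\in\operatorname{crit}J$ if $0\in\partial J(x)$.

We use two classical facts. The *descent lemma* says that a function $h$ with an $\ell$-Lipschitz gradient on a convex set satisfies
$$|h(y)-h(x)-\langle\nabla h(x),y-x\rangle|\le\tfrac\ell2\|y-x\|^2$$
on that set. *Von Neumann's trace inequality* ([20], Section 7.4) says that

$$
\langle A,B\rangle\le\sum_{i=1}^m\sigma_i(A)\sigma_i(B)\qquad\text{for all }A,B\in\mathbb R^{m\times n}. \tag{2}
$$

Since $\|A\|=\|\sigma(A)\|$, expanding the squares and using (2) gives

$$
\|\sigma(A)-\sigma(B)\|\le\|A-B\|. \tag{3}
$$

In particular, $\Psi$ is continuous. As in [1], we assume coercivity.

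**Assumption 1.** $\Psi(X)\to+\infty$ as $\|X\|\to\infty$.

### 2.2. Kurdyka–Łojasiewicz Property

**Definition 2** (KL property). Let $\eta\in(0,\infty]$. Let $\varphi:[0,\eta)\to[0,\infty)$ be continuous and concave, with $\varphi(0)=0$, and continuously differentiable on $(0,\eta)$ with $\varphi'>0$. Suppose that $\partial J(x^*)\neq\emptyset$. Then $J$ has the KL property at $x^*$ with function $\varphi$ if

$$
\varphi'\big(J(x)-J(x^*)\big)\operatorname{dist}(0,\partial J(x))\ge1
$$

for all $x$ near $x^*$ with $0<J(x)-J(x^*)<\eta$. If $\varphi(u)=\rho u^{1-t}$ with $\rho>0$, then $t$ is called a KL exponent. A KL function has the KL property at every point where $\partial J$ is nonempty.

## 3. The Method

For $\delta\in[0,1)$, the potential function is

$$
E_\delta(X,X',\mu):=\Psi(X)+\frac{\delta}{4\mu}\|X-X'\|^2,\qquad\mu>0. \tag{4}
$$

Formula (9) of [1] prints the second argument inside $\Psi$. This is a misprint: the computation (16) of [1] uses (4), and the printed version would force $X^1=X^0$. We write $R_k$ for the reference value called $\tilde E_k$ in [1].

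---

**Algorithm 1** PIRNNE-LS [1]

Fix $\eta_1,\eta_2,\tau,p_{\min}\in(0,1)$, $\alpha_{\max},\beta_{\max},d>0$, $\delta\in[0,1)$ and $0<\mu_{\min}\le\frac{1-\delta}{L+2d}\le\mu_{\max}$. Given $X^0$, put $X^{-1}:=X^0$ and $R_0:=\Psi(X^0)$. For $k=0,1,\dots$, do the following.

**Step 1.** Pick $\alpha_k\in[0,\alpha_{\max}]$, $\beta_k\in[0,\beta_{\max}]$ and $\mu_k\in[\mu_{\min},\mu_{\max}]$.

**(1a)** Put $Y^k:=X^k+\alpha_k(X^k-X^{k-1})$ and $Z^k:=X^k+\beta_k(X^k-X^{k-1})$.

**(1b)** Take a thin SVD $W^k:=Y^k-\mu_k\nabla f(Z^k)=U\operatorname{diag}(\lambda)V^\top$ with $\lambda_1\ge\dots\ge\lambda_m\ge0$. Put $w_i:=g'(\sigma_i(X^k))$.

**(1c)** Put $x_i:=\max\{\lambda_i-\mu_kw_i,0\}$ and $X^{k+1}:=U\operatorname{diag}(x)V^\top$.

**(1d)** Put $E_{k+1}:=E_\delta(X^{k+1},X^k,\mu_k)$. If

$$
E_{k+1}\le R_k-\frac d2\|X^{k+1}-X^k\|^2, \tag{5}
$$

go to Step 2. Otherwise replace $(\alpha_k,\beta_k,\mu_k)$ by $(\eta_1\alpha_k,\eta_2\beta_k,\max\{\tau\mu_k,\mu_{\min}\})$ and return to (1a).

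**Step 2.** Pick $p_k\in[p_{\min},1]$ and put $R_{k+1}:=p_kE_{k+1}+(1-p_k)R_k$.

---

The monotone line search is the case $p_k=1$. By concavity of $g$, the weights $w_i$ are nondecreasing in $i$. Hence the $x_i$ are nonincreasing, and $x=\sigma(X^{k+1})$.

## 4. Convergence Analysis

Put $a_k:=\|X^k-X^{k-1}\|$. For every completed iteration, (5) and Step 2 give

$$
\Psi(X^{k+1})\le E_{k+1}\le R_{k+1}\le R_k,\qquad
\frac d2a_{k+1}^2\le R_k-E_{k+1}\le\frac{R_k-R_{k+1}}{p_{\min}}. \tag{6}
$$

### 4.1. Subsequential Convergence

The theorems, like those of [1], concern an infinite sequence generated by the method. The first lemma shows that such a sequence is produced whenever $\delta>0$. It is not used afterwards.

**Lemma 1** (Termination of the line search). *If $\delta>0$, then (5) holds after finitely many trials at every iteration.*

**Proof.** Suppose that every trial at iteration $k$ fails. Then $\alpha_k,\beta_k\to0$ along the trials, and eventually $\mu_k=\mu:=\mu_{\min}$. Write $W^k=X^k-\mu\nabla f(X^k)+\mu e$, so that $\|e\|\le(\alpha_k/\mu+L\beta_k)a_k$.

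The trial point $X^{k+1}$ minimizes $\sum_iw_i\sigma_i(X)+\frac1{2\mu}\|X-W^k\|^2$. Indeed, $\|X-W^k\|\ge\|\sigma(X)-\lambda\|$ by (3), with equality at $X^{k+1}$, and $x_i$ minimizes $w_iy+\frac1{2\mu}(y-\lambda_i)^2$ over $y\ge0$. Comparing with $X=X^k$, and using the concavity of $g$ and the descent lemma for $f$, we get

$$
\Psi(X^{k+1})\le\Psi(X^k)+\|e\|a_{k+1}-\Big(\frac1{2\mu}-\frac L2\Big)a_{k+1}^2.
$$

Since $\frac1{2\mu}-\frac L2\ge d+\frac\delta{2\mu}$, it follows that

$$
E_{k+1}+\frac d2a_{k+1}^2\le\Psi(X^k)+\|e\|a_{k+1}-\frac d2a_{k+1}^2\le\Psi(X^k)+\frac{\|e\|^2}{2d}.
$$

On the other hand, $R_k\ge\Psi(X^k)+\delta a_k^2/(4\mu_{\max})$ by (6), or by definition if $k=0$. So (5) holds once $(\alpha_k/\mu+L\beta_k)^2\le d\delta/(2\mu_{\max})$, a contradiction. $\square$

**Remark 1.** The condition $\delta>0$ cannot be omitted from Lemma 1, although ([1], Lemma 4) allows $\delta=0$. Take $m=n=1$, $f(X)=\frac12(X-2)^2$, $g(y)=y$, $\delta=0$, $d=\frac12$, $X^0=0$ and $\mu_0=p_0=1$. Then $X^1=1$ is the unique minimizer and $R_1=\min\Psi$. With $\beta_1=0$ and $\alpha_1>0$, every trial point is $1+\alpha_1$ and is rejected. The results below hold for every infinite run, including those with $\delta=0$.

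Next we construct a subgradient at the new iterate.

**Lemma 2.** *For each $k\ge0$, there is $S\in\hat\partial G(X^{k+1})$ with*

$$
\big\|S-(W^k-X^{k+1})/\mu_k\big\|\le L_g\,a_{k+1}. \tag{7}
$$

**Proof.** With the notation of Step 1, define

$$
S:=U\operatorname{diag}(v)V^\top,\qquad
v_i:=\begin{cases}g'(x_i)&\text{if }x_i>0,\\ \lambda_i/\mu_k&\text{if }x_i=0.\end{cases}
$$

The number $v_i-(\lambda_i-x_i)/\mu_k$ equals $g'(x_i)-g'(\sigma_i(X^k))$ if $x_i>0$, and it is zero otherwise. So (7) follows from the Lipschitz continuity of $g'$ and (3).

If $x_i=0$, then $0\le v_i\le w_i\le g'(0)$. Hence the descent lemma for $g$ gives, for every $i$,

$$
g(y)-g(x_i)\ge v_i(y-x_i)-\frac{L_g}2(y-x_i)^2\qquad(y\ge0). \tag{8}
$$

The numbers $c_i:=v_i+L_gx_i$ are nonnegative and nonincreasing in $i$. Indeed, $y\mapsto g'(y)+L_gy$ is nondecreasing, so those with $x_i>0$ are nonincreasing and at least $g'(0)$. The remaining ones equal $\lambda_i/\mu_k$, so they are nonincreasing and at most $g'(0)$.

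Write $X:=X^{k+1}$. Then $c=\sigma(S+L_gX)$ and $\langle S+L_gX,X\rangle=\sum_ic_ix_i$. For any matrix $A$, we sum (8) with $y=\sigma_i(A)$ and apply (2):

$$
\begin{aligned}
G(A)-G(X)&\ge\sum_ic_i\big(\sigma_i(A)-x_i\big)-\frac{L_g}2\big(\|A\|^2-\|X\|^2\big)\\
&\ge\langle S+L_gX,A-X\rangle-\frac{L_g}2\big(\|A\|^2-\|X\|^2\big)\\
&=\langle S,A-X\rangle-\frac{L_g}2\|A-X\|^2.
\end{aligned}
$$

Thus $S\in\hat\partial G(X)$. $\square$

All remaining estimates are expressed through the single quantity

$$
s_k:=\sqrt{R_{k-1}-R_{k+1}}\qquad(k\ge1).
$$

**Lemma 3.** *There is $C>0$ such that, for all $k\ge1$,*

$$
a_k+a_{k+1}\le Cs_k, \tag{9}
$$

$$
0\le R_{k-1}-\Psi(X^{k+1})\le C^2s_k^2, \tag{10}
$$

$$
\operatorname{dist}\big(0,\hat\partial\Psi(X^{k+1})\big)\le Cs_k. \tag{11}
$$

**Proof.** By (6), $a_k^2+a_{k+1}^2\le2s_k^2/(dp_{\min})$, which gives (9). Next,

$$
R_{k-1}-\Psi(X^{k+1})=(R_{k-1}-R_k)+(R_k-E_{k+1})+\frac\delta{4\mu_k}a_{k+1}^2.
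$$

By (6) and $\mu_k\ge\mu_{\min}$, each term is nonnegative and at most a fixed multiple of $s_k^2$. This gives (10).

Finally, let $S$ be as in Lemma 2. Then $\nabla f(X^{k+1})+S\in\hat\partial\Psi(X^{k+1})$, and this matrix equals

$$
\Big(S-\frac{W^k-X^{k+1}}{\mu_k}\Big)+\frac{Y^k-X^{k+1}}{\mu_k}+\big(\nabla f(X^{k+1})-\nabla f(Z^k)\big).
$$

Its norm is at most
$$L_ga_{k+1}+\frac{a_{k+1}+\alpha_{\max}a_k}{\mu_{\min}}+L(a_{k+1}+\beta_{\max}a_k).$$
So (11) follows from (9) after enlarging $C$. $\square$

This already yields ([1], Theorem 1).

**Theorem 1.** *Let Assumption 1 hold, and let $\{X^k\}$ be an infinite sequence generated by Algorithm 1. Then:*

*(i) $\{R_k\}$ is nonincreasing and has a finite limit $\kappa$;*

*(ii) $\|X^{k+1}-X^k\|\to0$;*

*(iii) $\{X^k\}$ is bounded, and each cluster point $X^*$ satisfies $\Psi(X^*)=\kappa$ and $X^*\in\operatorname{crit}\Psi$.*

**Proof.** By (6), $\{R_k\}$ is nonincreasing and $\Psi(X^k)\le R_k\le R_0$. Since $\Psi$ is continuous and coercive, $\{X^k\}$ is bounded and $\{R_k\}$ is bounded below. This proves (i) and shows that $s_k\to0$. Now (9) gives (ii), (10) gives $\Psi(X^*)=\kappa$, and (11) gives $0\in\partial\Psi(X^*)$. $\square$

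### 4.2. Global Convergence and Linear Convergence Rate

We first check that the KL hypothesis of [1] implies the one we use.

**Lemma 4.** *Let $X^*\in\operatorname{crit}\Psi$ and $\mu>0$. Then $(X^*,X^*,\mu)\in\operatorname{crit}E_\delta$. If $E_\delta$ has the KL property at this point with function $\varphi$, then $\Psi$ has it at $X^*$ with the same $\varphi$.*

**Proof.** We have $E_\delta(A,B,\nu)\ge\Psi(A)$, with equality when $A=B$. Therefore $S\in\hat\partial\Psi(X)$ implies $(S,0,0)\in\hat\partial E_\delta(X,X,\mu)$. Taking limits gives the same implication for $\partial$. Hence
$$\operatorname{dist}(0,\partial E_\delta(X,X,\mu))\le\operatorname{dist}(0,\partial\Psi(X)),$$
and the first claim follows. The second follows by applying the KL inequality for $E_\delta$ at the points $(X,X,\mu)$. $\square$

**Theorem 2.** *Let Assumption 1 hold, and let $\{X^k\}$ be an infinite sequence generated by Algorithm 1 with arbitrary $p_k\in[p_{\min},1]$. Let $X^*$ be a cluster point. Suppose that $\Psi$ has the KL property at $X^*$, or that $E_\delta$ has it at $(X^*,X^*,\mu)$ for some $\mu>0$, with function $\varphi$.*

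*(i) We have $\sum_k\|X^{k+1}-X^k\|<\infty$ and $X^k\to X^*\in\operatorname{crit}\Psi$.*

*(ii) If $\varphi(u)=\rho u^{1-t}$ with $t\in(0,1/2]$, then there is $q\in(0,1)$ such that*

$$
\|X^k-X^*\|=O(q^k),\qquad\big|E_\delta(X^{k+1},X^k,\mu_k)-\Psi(X^*)\big|=O(q^{2k}).
$$

**Proof.** By Theorem 1 and Lemma 4, $X^*$ is critical and $\Psi$ has the KL property at $X^*$ with function $\varphi:[0,\eta)\to[0,\infty)$. Choose $\varepsilon>0$ such that the KL neighborhood contains the open ball of radius $2\varepsilon$ about $X^*$. By Theorem 1,

$$
r_k:=R_k-\Psi(X^*)\downarrow0,\qquad s_k^2=r_{k-1}-r_{k+1}. \tag{12}
$$

Fix $k_0\ge1$ such that $r_{k-1}<\eta$ and $a_{k+1}<\varepsilon$ for all $k\ge k_0$. With $C$ from Lemma 3, define on $[0,\eta)$ the continuous, increasing and concave function

$$
\Phi(r):=2C\big(\varphi(r/2)+\sqrt{2r}\big),\qquad
\Phi'(r)=C\varphi'(r/2)+C\sqrt{2/r}\quad(r>0). \tag{13}
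$$

The key claim is that

$$
\Phi'(r_{k-1})\,s_k\ge1\qquad\text{whenever }k\ge k_0,\ \ \|X^k-X^*\|<\varepsilon,\ \ r_{k-1}>0. \tag{14}
$$

To see this, put $r:=r_{k-1}$ and $h:=\Psi(X^{k+1})-\Psi(X^*)$. By (10), $0\le r-h\le C^2s_k^2$.

- If $h\le r/2$, then $r/2\le C^2s_k^2$, that is, $C\sqrt{2/r}\,s_k\ge1$.
- If $h>r/2$, then $0<h<\eta$ and $\|X^{k+1}-X^*\|<2\varepsilon$, so the KL inequality applies at $X^{k+1}$. Since $\varphi'$ is nonincreasing and $\hat\partial\Psi\subseteq\partial\Psi$, (11) gives $1\le C\varphi'(h)s_k\le C\varphi'(r/2)s_k$.

Each case supplies one of the two positive terms in $\Phi'(r)s_k$, which proves (14).

(i) Multiply (14) by $s_k$, and use (12) and the concavity of $\Phi$. For $k\ge k_0$ with $\|X^k-X^*\|<\varepsilon$, this gives

$$
s_k\le\Phi(r_{k-1})-\Phi(r_{k+1}). \tag{15}
$$

If $r_{k-1}=0$, both sides vanish, so (15) holds in that case too.

Since $X^*$ is a cluster point and $\Phi(r_k)\to0$, there is $K\ge k_0$ with
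$$\|X^K-X^*\|+2C\Phi(r_{K-1})<\varepsilon.$$
If $X^K,\dots,X^N$ are at distance less than $\varepsilon$ from $X^*$, then (9) and (15) give

$$
\sum_{k=K}^Na_{k+1}\le C\big(\Phi(r_{K-1})+\Phi(r_K)\big)\le2C\Phi(r_{K-1}),
$$

and hence $\|X^{N+1}-X^*\|<\varepsilon$. By induction, both conclusions hold for every $N\ge K$. Thus the sequence has finite length, and it converges to its cluster point $X^*$.

(ii) Since $t\le1/2$, (13) shows that $\Phi'(r)\le M/\sqrt r$ for $0<r\le r_{K-1}$, with some $M>1$. By (14), $r_{k-1}\le M^2s_k^2$ for all $k\ge K$; this is trivial if $r_{k-1}=0$. By (12),

$$
r_{k+1}\le q^4r_{k-1}\quad(k\ge K),\qquad q:=(1-M^{-2})^{1/4}. \tag{16}
$$

Hence $r_k=O(q^{2k})$ and $s_k=O(q^k)$. By (9),
$$\|X^k-X^*\|\le C\sum_{j\ge k}s_j=O(q^k).$$
Finally, (6) and (10) give
$$r_{k-1}-C^2s_k^2\le E_{k+1}-\Psi(X^*)\le r_{k-1},$$
and both bounds are $O(q^{2k})$. $\square$

**Remark 2.** Theorem 2 contains ([1], Theorem 2). A cluster point $X^*$ exists by Theorem 1. If $E_\delta$ is a KL function, then Lemma 4 shows that it has the KL property at $(X^*,X^*,\mu)$ for every $\mu>0$. When $p_k=1$ eventually, we have $R_{k+1}=E_{k+1}$ for large $k$. Then (16) is the Q-linear convergence of the even and odd potential values obtained in the proof in [1].

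## 5. Conclusions

For a coercive objective in (1), we proved that an infinite run of PIRNNE-LS has finite length and converges to a critical point if the KL property holds at one cluster point. The rate is R-linear when the exponent there is at most $1/2$. The algorithm enters the proof only through (6) and the three estimates of Lemma 3. Comparing the objective gap with half of the reference gap then accounts for the extrapolation and the averaging at once, so the monotone and nonmonotone line searches need no separate treatment.
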